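\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large \bf Decentralized Penalty Iterations without Dual Variables:}

\vspace{5pt}

{\Large \bf Exact Schedules and Lower Bounds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}
\hrule
\vspace{10pt}

{\bf Abstract:} We study how much Konnov's decentralized penalty method can gain
from a change of its schedule, that is, of the step-sizes, the individual penalty
parameters (zero is allowed), and the set of agents that move in each round. If the
step-sizes stay in the original range, every schedule has an error of order at least
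$1/k$ on one quadratic problem in the plane. With longer steps, each connected network
of $m$ agents has a periodic schedule that yields convergence to an exact solution of
every solvable unconstrained convex problem, although each agent stores only one vector.
For unconstrained smooth strongly convex costs with condition number $\kappa\geq 2$,
the best exact periodic schedule needs $\Theta(m\sqrt{\kappa})$ rounds per digit of
accuracy, whatever the topology. The lower bound holds for arbitrary linear communication
and becomes $\Omega(m\sqrt{\kappa}/(r+1))$ if the network has $r\leq m/2-1$ additional
vectors of memory. If the agents project onto private subspaces at every step, no
periodic schedule is exact for all such costs and subspaces.

\vspace{10pt}
\hrule
\vspace{10pt}

{\em MS Classification:} 65K05, 90C25, 90C60, 68W15, 93A14


\section{Introduction}\label{sc:1}

In many large systems the data of an optimization problem are divided among units
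that can exchange information only with their neighbours. The usual model is
\begin{equation} \label{eq:1.1}
 \min_{v \in \tilde X} \to \tilde f(v)=\sum_{i=1}^{m} f_{i}(v), \qquad
 \tilde X=\bigcap_{i=1}^{m} X_{i},
\end{equation}
where the convex function $f_{i}$ and the closed convex set $X_{i}\subseteq\mathbb{R}^{n}$
belong to agent $i$. The $m\geq 2$ agents are the vertices of a connected simple graph
with degrees $d_{i}$ and Laplacian $L$.

Konnov \cite{Kon20} proposed to solve (\ref{eq:1.1}) by penalizing the disagreement
between neighbours and applying forward-backward splitting. Agent $i$ keeps a single
vector $x_{i}\in\mathbb{R}^{n}$ and updates it by the rule
\begin{equation} \label{eq:1.2}
 x^{k}_{i}=\arg\min_{z \in X_{i}} \left\{ \varepsilon^{k}_{i} f_{i}(z)
 +\langle (Lx^{k-1})_{i}, z \rangle + (2\alpha_{k})^{-1}\|z-x^{k-1}_{i}\|^{2} \right\}.
\end{equation}
(We have absorbed the scaling parameter of \cite{Kon20} into the other two.) In that
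work the graph is a cycle, all the agents move in every round, and $\alpha_{k}$ is a
constant below $1/2$. A special feature is that every agent has its own penalty
parameter. These parameters are driven to zero in stages, with ratios tending to one.
The limit points of the stage outputs are then solutions under coercivity, in a
generalized sense if $\tilde X$ is empty. No rate is given, and the proper choice of
the parameters is left for further study.

The known results suggest that a method with one vector per agent must be either
biased or slow. Decentralized gradient descent with a constant step-size reaches only
a neighbourhood of the solution \cite{YLY16}, and tuning this step-size leaves a
polynomial lower bound \cite[Theorem 3]{KLBJS20}. Sundararajan, Van Scoy and Lessard
\cite[Corollary 6]{SVL19} proved that no gradient method with one state vector per agent
is exact if its updates are linear, time-invariant, and the same for all the agents.
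Growing numbers of consensus steps give accuracy $\delta$ in $O(\ln^{2}(1/\delta))$
rounds for smooth strongly convex costs \cite{BBKW19}. On a known graph one can also
follow each explicit gradient step by finite-time averaging \cite{Kib12}. Both remedies
need smooth costs, and even exact averaging does not remove the bias of the proximal
step (\ref{eq:1.2}). The standard fast methods keep dual variables; see, e.g.,
\cite{SBBLM17,LLZ20}.

In this paper we keep the local rule (\ref{eq:1.2}) and vary only the {\em schedule}.
A schedule prescribes, for each round $k$, a step-size $\alpha_{k}>0$, parameters
$\varepsilon^{k}_{i}\geq 0$, and the set of agents that apply (\ref{eq:1.2}). The other
agents rest. We first show that if $\alpha_{k}d_{i}\leq 1$ for all the moving agents,
as in \cite{Kon20}, then no schedule improves on the order $1/k$.

The picture changes once $\alpha_{k}d_{i}$ may exceed $2$. For unconstrained problems
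we construct periodic schedules, with no parameter tending to zero, that have no bias.
One of them converges on every solvable convex problem. Another needs $O(m/\delta)$
rounds for Lipschitz costs, with averaging of the output, and
$O(m\sqrt{\kappa})$ rounds per digit for smooth strongly convex costs. On the cycle the
latter is the order attained by the accelerated dual methods of \cite{SBBLM17}. Our main
lower bound says that no exact periodic schedule has a better order on any network, even
on the complete graph. The reason is that the multipliers have to be stored in the
iterates themselves. This leaves room for only one agent at a time to evaluate its cost
at the solution. Projections onto private sets can destroy this storage, and we show
that they rule out exact periodic schedules.

The closest earlier work is on resolvent splitting with minimal lifting. Ryu
\cite{Ryu20} for $m=3$ and Malitsky and Tam \cite{MT23} for all $m$ showed that a
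splitting which uses each resolvent once must carry $m-1$ vectors from one iteration to
the next. Vectors used inside an iteration are not counted there. Our lower bound also
rests on a dimension count, but it counts all the storage, allows any number of
evaluations, and limits the rate. Its last step uses Nesterov's chain \cite{Nes04},
distributed among the agents as by Woodworth and Srebro \cite{WS16}. The two splittings
that we use, and the ideas of their convergence proofs, are known
\cite{BCLN22,Cam22,LM79}. What is new is that rule (\ref{eq:1.2}) alone can execute them.
Our schedules depend on the graph, are computed in advance, and assume exact arithmetic.

The paper is arranged as follows. Section \ref{sc:2} describes the linear operations
that (\ref{eq:1.2}) can perform. Section \ref{sc:3} states the assumptions and treats
short steps. The exact schedules are constructed in Section \ref{sc:4}, and the matching
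lower bound is proved in Section \ref{sc:5}. Section \ref{sc:6} deals with private
constraints, and Section \ref{sc:7} lists the remaining questions.


\section{Auxiliary properties}\label{sc:2}

Until Section \ref{sc:6} we take $X_{i}=\mathbb{R}^{n}$. For a convex function $f$ and
$\gamma\geq 0$, let $J_{\gamma f}(w)$ be the minimizer of $\gamma f(z)+0.5\|z-w\|^{2}$.
Then (\ref{eq:1.2}) becomes
\begin{equation} \label{eq:2.1}
 x^{k}_{i}=J_{\gamma^{k}_{i} f_{i}}\left(x^{k-1}_{i}-\alpha_{k}(Lx^{k-1})_{i}\right),
 \qquad \gamma^{k}_{i}=\alpha_{k}\varepsilon^{k}_{i}.
\end{equation}
Set $\rho(\kappa)=(\sqrt{\kappa}-1)/(\sqrt{\kappa}+1)$. The following facts are standard;
see \cite{BC17,GB17}.

\begin{proposition} \label{pro:2.1}
Let $f:\mathbb{R}^{n}\to\mathbb{R}$ be convex and $\gamma>0$.

(a) $p=J_{\gamma f}(w)$ if and only if $w-p\in\gamma\,\partial f(p)$.

(b) The mappings $J_{\gamma f}$ and $2J_{\gamma f}-I$ are non-expansive.

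(c) If $f\in C^{2}$, $I\preceq f''\preceq\kappa I$, and $\gamma=\kappa^{-1/2}$, then
$2J_{\gamma f}-I$ has the Lipschitz constant $\rho(\kappa)$.
\end{proposition}

Matrices of order $m$ act on $x=(x_{1},\dots,x_{m})$ blockwise. Let $e_{i}$ be the $i$-th
unit vector of $\mathbb{R}^{m}$, $\mathbf{1}$ the vector of ones, and $L_{i}$ the $i$-th
row of $L$. For a row vector $b$, the matrix $E_{i}(b)=I+e_{i}b$ adds $\sum_{j}b_{j}x_{j}$
to $x_{i}$ and changes nothing else. We have
\begin{equation} \label{eq:2.2}
 E_{i}(b')E_{i}(b)=E_{i}\big(b'+(1+b'e_{i})b\big).
\end{equation}
An {\em elementary step} is a round in which one agent $i$ moves, with
$\varepsilon_{i}=0$. Its matrix is $E_{i}(-\alpha L_{i})$ with $\alpha>0$.

\begin{lemma} \label{lm:2.1}
(a) For every real $t$, the matrix $E_{i}(tL_{i})$ is a product of at most two elementary
steps. For every $\omega>2$ it is also a finite product of elementary steps with
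$\alpha d_{i}\leq\omega$.

(b) The assignment $x_{i}\leftarrow J_{\gamma f_{i}}(x_{i})$ takes two rounds with
$\alpha d_{i}=2$.
\end{lemma}
{\bf Proof.} The matrix $E_{i}(tL_{i})$ is determined by the number $1+td_{i}$, and by
(\ref{eq:2.2}) these numbers are multiplied under composition. Elementary steps give all
the numbers below $1$, and any other number is a product of two negative ones. Steps with
$\alpha d_{i}\leq\omega$ give the interval $[1-\omega,1)$. Its finite products cover
$\mathbb{R}$ if $\omega>2$, which proves (a). For (b), let agent $i$ move twice with
$\alpha=2/d_{i}$, first with $\varepsilon_{i}=0$ and then with
$\varepsilon_{i}=\gamma/\alpha$. The two linear parts cancel. \QED

An agent sees its neighbours only through $(Lx)_{i}$. It can nevertheless replace its
vector by any affine combination of all the vectors, and the others end up unchanged.

\begin{lemma} \label{lm:2.2}
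(a) If $i$ and $j$ are adjacent, $E_{i}(L_{j})$ is a product of at most $22$ elementary steps.

(b) If $b\mathbf{1}=0$, then $E_{i}(b)$ is a product of at most $26m-24$ elementary steps.
\end{lemma}
{\bf Proof.} Call $E_{i}(b)$ a {\em shear} if $be_{i}=0$. By (\ref{eq:2.2}), composing
shears at $i$ adds their row vectors. Also,
\begin{equation} \label{eq:2.3}
 E_{i}(b)=E_{i}(b-tL_{i})E_{i}(tL_{i}), \qquad t=be_{i}/d_{i},
\end{equation}
where the first factor is a shear. For adjacent $i$ and $j$ put
$$
 U=E_{j}\Big(-\frac{L_{j}}{d_{j}+1}\Big)E_{i}(L_{i}), \quad \mbox{so that} \quad
 U^{-1}=E_{i}\Big(-\frac{L_{i}}{d_{i}+1}\Big)E_{j}(L_{j}).
$$
Each of these matrices takes three steps. Since $L_{i}e_{j}=-1$, we have
$E_{i}(L_{i})e_{j}=e_{j}-e_{i}$ and $Ue_{j}=-e_{i}$. Hence
\begin{equation} \label{eq:2.4}
 UE_{j}(b)U^{-1}=E_{i}(-bU^{-1}), \quad -bU^{-1}e_{i}=be_{j}, \quad
 bU^{-1}-b\in{\rm span}\{L_{i},L_{j}\}.
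\end{equation}
Direct multiplication gives
$$
 L_{j}U^{-1}=\mu L_{j}+L_{i}/(d_{i}+1), \qquad \mu=1+d_{j}-1/(d_{i}+1)>0.
$$
Apply (\ref{eq:2.4}) to $b=sL_{j}$ with $1+sd_{j}\neq 0$. By (\ref{eq:2.2}), multiplying
the result on the right by a suitable $E_{i}(tL_{i})$ gives the shear
$E_{i}\big(-s\mu(L_{j}+L_{i}/d_{i})\big)$, in at most ten steps. The shear for the
excluded value of $s$ is the square of the shear for $s/2$. Thus every shear
\begin{equation} \label{eq:2.5}
 E_{i}\big(t(L_{j}+L_{i}/d_{i})\big), \qquad t\in\mathbb{R},
\end{equation}
takes at most $20$ steps. Together with (\ref{eq:2.3}), this proves (a).

Next we claim that, if a subtree with vertex set $S$ is rooted at $i$, then every shear
$E_{i}(b)$ with $b\in{\rm span}\{L_{l} \mid l\in S\}$ takes at most $26(|S|-1)$ steps.
If $|S|=1$, then $b=0$. Otherwise write $b=\beta L_{i}+\sum_{j}b^{j}$, where $j$ runs over
the children of $i$ and $b^{j}$ is spanned by the rows of the subtree $S_{j}$ of $j$. Put
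$c^{j}=b^{j}-(b^{j}e_{j}/d_{j})L_{j}$. By induction and (\ref{eq:2.4}), the shear
$$
 UE_{j}(-c^{j})U^{-1}=E_{i}(c^{j}U^{-1})
$$
takes at most $26(|S_{j}|-1)+6$ steps. Its row differs from $b^{j}$ by a combination of
$L_{i}$ and $L_{j}$. After composition with a shear (\ref{eq:2.5}), it differs from $b^{j}$
only by a multiple of $L_{i}$. The product over all the children is a shear whose row
differs from $b$ by a multiple of $L_{i}$. Both rows annihilate $e_{i}$, so they coincide.
The number of steps is at most $\sum_{j}26|S_{j}|$, which proves the claim.

The rows of $L$ span $\{b \mid b\mathbf{1}=0\}$, so (b) follows from (\ref{eq:2.3}) and
the claim for a spanning tree. \QED

The last lemma is a variation on finite-time averaging \cite{Kib12}.

\begin{lemma} \label{lm:2.3}
The simultaneous assignment $x_{j}\leftarrow 2x_{m}-x_{j}$, $j<m$, takes at most $m$ rounds.
\end{lemma}
{\bf Proof.} Let $L'$ be $L$ without its last row and column. It is positive definite,
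with distinct eigenvalues $\lambda_{1},\dots,\lambda_{D}$, where $D<m$. If agent $m$ rests
and the others move with $\varepsilon_{j}=0$, the vector $(x_{j}-x_{m})_{j<m}$ is
multiplied by $I-\alpha L'$. The mapping
$$
 (\alpha_{1},\dots,\alpha_{D})\mapsto
 \Big(\prod_{k=1}^{D}(1-\alpha_{k}\lambda_{l})\Big)_{l=1,\dots,D}
$$
vanishes at $\alpha_{k}=1/\lambda_{k}$ and has a nonsingular diagonal Jacobian there. So
its values at positive arguments cover a neighbourhood of zero. For large $\alpha_{0}$
this neighbourhood contains the vector with entries $1/(\alpha_{0}\lambda_{l}-1)$. The
corresponding step-sizes satisfy $\prod_{k=0}^{D}(I-\alpha_{k}L')=-I$. \QED


\section{The basic assumptions and schedules with short steps}\label{sc:3}

We will use two sets of assumptions.
\begin{enumerate}
\item[{\bf (A1)}] $X_{i}=\mathbb{R}^{n}$, the functions $f_{i}:\mathbb{R}^{n}\to\mathbb{R}$
are convex, and problem (\ref{eq:1.1}) has a solution.
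\item[{\bf (A2)}] $X_{i}=\mathbb{R}^{n}$, $f_{i}\in C^{2}$, and
$I\preceq f''_{i}\preceq\kappa I$ for $i=1,\dots,m$.
\end{enumerate}
Here $\kappa>1$ is fixed. We denote by $\mathcal{F}_{\kappa}$ the class of problems, of
all dimensions $n$, that satisfy (A2), and by $v^{*}$ a solution.

The next bound covers every choice of parameters allowed in \cite{Kon20}. The schedule
need not be periodic and may depend on the problem.

\begin{theorem} \label{thm:3.1}
Let $\sigma=\min\{1/4,(\kappa-1)/(\kappa+1)\}$. There are a quadratic problem in
$\mathcal{F}_{\kappa}$ with $n=2$ and a common starting point at distance one from $v^{*}$
with the following property. For every schedule in which $\alpha_{k}d_{i}\leq 1$ for all
the moving agents,
$$
 \|x^{k}_{i}-v^{*}\|\geq \beta_{k}:=\frac{\sigma}{512+15k}, \qquad i=1,\dots,m, \quad k\geq 0.
$$
\end{theorem}
{\bf Proof.} Choose numbers $g_{i}$ with $1/2\leq|g_{i}|\leq 1$ and $\sum_{i}g_{i}=0$, and put
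$$
 f_{i}(\xi,\zeta)=(1-\sigma)^{-1}\left[0.5(\xi^{2}+\zeta^{2})-g_{i}\zeta(1+\sigma\xi)\right].
$$
Then (A2) holds and $v^{*}=0$. All the agents start at $(1,0)$. Let
$Q=[-1,1]\times[-2,2]$ and $V(\xi,\zeta)=\xi-0.5\sigma\zeta^{2}$. It suffices to prove by
induction that $x^{k}_{i}\in Q$ and $V(x^{k}_{i})\geq\beta_{k}$.

This is clear for $k=0$ and for resting agents. For a moving agent, the argument $u$ of
the proximal mapping in (\ref{eq:2.1}) is a convex combination of the points $x^{k-1}_{j}$.
Since $V$ is concave, $u\in Q$ and $V(u)\geq\beta_{k-1}$. Write $x^{k}_{i}=(\xi,\zeta)$ and
$g=g_{i}$. For some $\gamma\geq 0$,
$$
 u=(\xi+\gamma P,\ \zeta+\gamma B), \qquad P=\xi-\sigma g\zeta, \quad B=\zeta-g(1+\sigma\xi).
$$
Suppose that $t=\max\{|\xi|,|\zeta|/2\}>1$. If $|\xi|=t$, then $P$ has the sign of $\xi$.
If $|\zeta|=2t$, then $B$ has the sign of $\zeta$. In both cases $u\notin Q$. Hence
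$x^{k}_{i}\in Q$, and in particular $|\sigma^{2}g\zeta|\leq 1/8$.

With $\nu=V(\xi,\zeta)$, expansion gives
$$
 V(u)=\nu+\gamma A-0.5\sigma\gamma^{2}B^{2}, \qquad
 A=\nu(1+\sigma^{2}g\zeta)-0.5\sigma\zeta^{2}(1-\sigma^{2}g\zeta).
$$
Suppose that $\nu<\beta_{k}$. Then $A>0$, so $\nu>0$ and $A\leq 2\nu-\sigma\zeta^{2}/4$.
It follows that $|\zeta|<1/8$, $\xi>0$, and $|B|\geq 3/8$. Maximizing over $\gamma$, we obtain
$$
 V(u)\leq\nu+\frac{A^{2}}{2\sigma B^{2}}<\beta_{k}+\frac{15\beta_{k}^{2}}{\sigma}\leq\beta_{k-1},
$$
a contradiction. \QED


\section{Exact periodic schedules}\label{sc:4}

We begin with two agents joined by one edge. Let both move in every round, and alternate
the parameters
$$
 (\alpha,\varepsilon_{1},\varepsilon_{2})=(1/2,\,2\gamma,\,0) \quad \mbox{and} \quad
 (\alpha,\varepsilon_{1},\varepsilon_{2})=(2,\,0,\,\gamma/2).
$$
If $w$ is the average of the two vectors, the first round produces $(p_{1},w)$ with
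$p_{1}=J_{\gamma f_{1}}(w)$. The second produces $(2w-p_{1},p_{2})$ with
$p_{2}=J_{\gamma f_{2}}(2p_{1}-w)$. The new average is $w+(p_{2}-p_{1})/2$. So the penalty
iteration has become the relaxed Douglas--Rachford method \cite{LM79}.

For general $m$ we first realize the sequential Douglas--Rachford method of \cite{BCLN22}.
The numbering of the agents is arbitrary.

\medskip
\noindent {\bf Method (SM).} Fix $\gamma>0$ and repeat the following period.

{\em Step 1.} For $i=m-1,\dots,1$ set $x_{i+1}\leftarrow x_{i}$. Then set
$x_{1}\leftarrow J_{\gamma f_{1}}(x_{1})$.

{\em Step 2.} For $i=1,\dots,m-1$ perform in turn
\begin{eqnarray*}
 x_{i} &\leftarrow& 2x_{i+1}-x_{i}, \\
 x_{i+1} &\leftarrow& \left\{
 \begin{array}{ll}
 J_{0.5\gamma f_{i+1}}(1.5x_{i+1}-x_{i}+0.5x_{i+2}) & \mbox{if } i<m-1, \\
 J_{\gamma f_{m}}(3x_{m}-2x_{m-1}) & \mbox{if } i=m-1,
 \end{array}\right. \\
 x_{i} &\leftarrow& 0.5(x_{i}+x_{i+1}).
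\end{eqnarray*}

\begin{theorem} \label{thm:4.1}
Let $\omega>2$. Then:

(i) On every connected network, (SM) is executed by a periodic schedule with
$\alpha_{k}d_{i}\leq\omega$ for all the moving agents;

(ii) Under (A1) and from any starting point, the sequences of proximal points computed by
the $m$ agents converge to one and the same solution of (\ref{eq:1.1}).
\end{theorem}
{\bf Proof.} All the linear combinations in (SM) are affine, so (i) follows from Lemmas
\ref{lm:2.1} and \ref{lm:2.2}.

Let $w_{i}$, $i<m$, be the value of $x_{i}$ at the start of a period, $w^{+}_{i}$ its value
at the end, and $p_{i}$ the proximal point of agent $i$. Before pass $i$ of Step 2 the state
is $(w^{+}_{1},\dots,w^{+}_{i-1},p_{i},w_{i},\dots,w_{m-1})$. It follows that
$$
 w^{+}_{i}=w_{i}+0.5\Delta_{i}, \qquad \Delta_{i}=p_{i+1}-p_{i},
$$
and that, for some $s_{i}\in\partial f_{i}(p_{i})$,
\begin{equation} \label{eq:4.1}
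 \gamma s_{i}=(w_{i}-p_{i})+(2p_{i-1}-p_{i}-w_{i-1}).
\end{equation}
Here the first bracket is omitted for $i=m$ and the second for $i=1$.

At a fixed point of the mapping $w\mapsto w^{+}$ all the $p_{i}$ coincide and
$\sum_{i}s_{i}=0$, so their common value is a solution. Fixed points exist: take
$s^{*}_{i}\in\partial f_{i}(v^{*})$ with zero sum and put
$w^{*}_{i}=v^{*}+\gamma\sum_{l\leq i}s^{*}_{l}$. Now let $w^{*}$ be any fixed point, with
corresponding $v^{*}$ and $s^{*}_{i}$. Monotonicity and (\ref{eq:4.1}) give
$$
 0\leq\gamma\sum_{i=1}^{m}\langle s_{i}-s^{*}_{i},p_{i}-v^{*}\rangle
 =-\langle w-w^{*},\Delta\rangle-\|\Delta\|^{2}.
$$
Hence $\|w^{+}-w^{*}\|^{2}\leq\|w-w^{*}\|^{2}-0.75\|\Delta\|^{2}$. So the vectors $w$ are
bounded and $\Delta\to 0$. By continuity, any limit point is a fixed point. Taking it as
$w^{*}$ shows that the whole sequence converges, and (ii) follows. \QED

This realization of (SM) calls Lemma \ref{lm:2.2}(b) several times for every agent. To get
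a period of length $O(m)$, we use the Peaceman--Rachford method in the reduced product
space; see \cite{LM79,Cam22}. Fix a shortest-path tree rooted at agent $m$.

\medskip
\noindent {\bf Procedure Visit$(i)$.} For each child $j$ of $i$ in turn:

(a) set $x_{i}\leftarrow x_{i}-(Lx)_{i}/d_{i}$;

(b) set $x_{j}\leftarrow J_{\gamma f_{j}}(x_{j})$;

(c) set $x_{i}\leftarrow x_{i}-2(Lx)_{i}/d_{i}$;

(d) run Visit$(j)$;

(e) set $x_{j}\leftarrow x_{j}+(Lx)_{i}$.

\begin{lemma} \label{lm:4.1}
Visit$(i)$ replaces $x_{j}$ by $2J_{\gamma f_{j}}(x_{j})-x_{j}$ for every proper descendant
$j$ of $i$, and changes no other vector except $x_{i}$. It takes at most $26$ rounds per
proper descendant.
\end{lemma}
{\bf Proof.} We use induction from the leaves. Consider the pass for a child $j$. Let $w$
be the value of $x_{j}$ at its start, $p=J_{\gamma f_{j}}(w)$, and $c$ the sum of the
vectors of the other neighbours of $i$. After (a) we have $d_{i}x_{i}=c+w$, and after (c)
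$$
 d_{i}x_{i}=c+2p-w.
$$
Step (d) treats the proper descendants of $j$ and may overwrite $x_{j}$. In a shortest-path
tree these descendants are not adjacent to $i$, so $c$ and $x_{i}$ do not change. Hence (e)
sets $x_{j}=d_{i}x_{i}-c=2p-w$. By Lemmas \ref{lm:2.1}(b) and \ref{lm:2.2}(a), steps (a),
(b), (c), (e) take at most $1+2+1+22$ rounds. \QED

\noindent {\bf Method (RM).} Fix $\gamma>0$ and repeat the following period.

{\em Step 1.} Set $x_{j}\leftarrow 2x_{m}-x_{j}$ for all $j<m$.

{\em Step 2.} Run Visit$(m)$.

{\em Step 3.} Set $x_{m}\leftarrow J_{\gamma f_{m}/(m-1)}\big((m-1)^{-1}\sum_{j<m}x_{j}\big)$.

\medskip

For a schedule with period $T$, we call $x^{0}\mapsto x^{T}$ its {\em period mapping}. The
schedule is {\em exact} on a class of problems if, for each problem of the class, the
period mapping has a unique fixed point $\bar x$, and $\bar x_{m}=v^{*}$. It has {\em rate}
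$q\in(0,1)$ if, in addition, there is a constant $C$ such that
\begin{equation} \label{eq:4.2}
 \|x^{sT}-\bar x\|\leq Cq^{sT}\|x^{0}-\bar x\|, \qquad s=1,2,\dots,
\end{equation}
for all the problems of the class and all $x^{0}$.

\begin{theorem} \label{thm:4.2}
On every connected network, (RM) is executed by a schedule with period $T\leq 53m$. Moreover:

(i) For $\gamma=\kappa^{-1/2}$ this schedule is exact on $\mathcal{F}_{\kappa}$ and has rate
$\rho(\kappa)^{1/(53m)}$;

(ii) Let (A1) hold, let each $f_{i}$ be $G$-Lipschitz, and let all the agents start at a
point $v^{0}$ with $\|v^{0}-v^{*}\|\leq R$. For $\gamma=R/(3G)$, the average
$v^{S}=S^{-1}\sum_{s=1}^{S}x^{sT}_{m}$ satisfies
$$
 m^{-1}\big(\tilde f(v^{S})-\tilde f(v^{*})\big)\leq 3GR/S.
$$
\end{theorem}
{\bf Proof.} By Lemmas \ref{lm:2.1}--\ref{lm:2.3} and \ref{lm:4.1},
$$
 T\leq m+26(m-1)+(26m-24)+2\leq 53m.
$$
At the end of each period the state is $(z_{1},\dots,z_{m-1},p_{m})$, where
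$p_{m}=J_{\gamma f_{m}/(m-1)}(\bar z)$ and $\bar z$ is the mean of the $z_{j}$. The next
period computes, for $j<m$,
$$
 w_{j}=2p_{m}-z_{j}, \quad p_{j}=J_{\gamma f_{j}}(w_{j}), \quad
 z^{+}_{j}=2p_{j}-w_{j}=z_{j}+2\Delta_{j},
$$
where $\Delta_{j}=p_{j}-p_{m}$. The corresponding subgradients
$s_{i}\in\partial f_{i}(p_{i})$ are given by
\begin{equation} \label{eq:4.3}
 \gamma s_{m}=\sum_{j<m}(z_{j}-p_{m}), \qquad \gamma s_{j}=p_{m}-z_{j}-\Delta_{j}.
\end{equation}

The mapping $z\mapsto w$ changes the sign of the deviations $z_{j}-\bar z$ and applies
$2J_{\gamma f_{m}/(m-1)}-I$ to the mean, so it is non-expansive. In case (i), Proposition
\ref{pro:2.1}(c) now shows that $z\mapsto z^{+}$ is a contraction with constant
$\rho(\kappa)$. At its fixed point $\Delta=0$, so (\ref{eq:4.3}) gives $\sum_{i}s_{i}=0$
and $p_{m}=v^{*}$. The first period and the mapping $z\mapsto p_{m}$ have Lipschitz
constants that depend only on $m$. This proves (i).

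For (ii), take any vectors $u_{j}$ and put $\hat z_{j}=v^{*}-\gamma u_{j}$. Convexity and
(\ref{eq:4.3}) give
\begin{eqnarray*}
 \gamma\Big[\sum_{i=1}^{m}f_{i}(p_{i})-\tilde f(v^{*})-\sum_{j<m}\langle u_{j},\Delta_{j}\rangle\Big]
 &\leq& \sum_{j<m}\langle \hat z_{j}-z_{j}-\Delta_{j},\Delta_{j}\rangle \\
 &=& 0.25\left(\|z-\hat z\|^{2}-\|z^{+}-\hat z\|^{2}\right).
\end{eqnarray*}
Choose $u_{j}\in\partial f_{j}(v^{S})$ and average over the states $x^{T},\dots,x^{ST}$.
By convexity, the average of the left-hand sides is at least
$\gamma[\tilde f(v^{S})-\tilde f(v^{*})]$. After the first period
$\|z_{j}-v^{0}\|\leq 2\gamma G$, so $\|z_{j}-\hat z_{j}\|\leq R+3\gamma G=2R$. Hence the
average of the right-hand sides is at most $(m-1)R^{2}/S$, and (ii) follows. \QED

The average in (ii) serves only as the output and never enters the iteration.


\section{A lower bound for all exact periodic schedules}\label{sc:5}

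We prove the bound for a wider family of processes. The state consists of $m+r$ vectors,
where $r\geq 0$, and
\begin{equation} \label{eq:5.1}
 x^{k}_{i}=J_{\gamma^{k}_{i}f_{i}}\big((W_{k}x^{k-1})_{i}\big) \ \ (i\leq m), \qquad
 x^{k}_{i}=(W_{k}x^{k-1})_{i} \ \ (i>m).
\end{equation}
Here $W_{k}$ are arbitrary real matrices of order $m+r$, $\gamma^{k}_{i}\geq 0$, and both
are $T$-periodic in $k$. We put $\gamma^{k}_{i}=0$ for $i>m$. Exactness and rate are defined
as before. Every periodic schedule for (\ref{eq:2.1}), on any network, has this form with $r=0$.

Exactness says nothing about the points at which the costs are evaluated inside a period.
We will separate the evaluations made at the solution from all the others by changing the
problem only near its solution. Call a problem {\em interior} if the spectra of all its
Hessians lie in one compact subset of $(1,\kappa)$. Fix a number $h\in(1,\kappa)$.

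\begin{lemma} \label{lm:5.1}
Let an interior problem with costs $f_{i}$ and solution $v^{*}$ be given. Let $\lambda>0$,
$g_{i}\in\mathbb{R}^{N}$, and let $H_{i}$ be symmetric $N\times N$ matrices with spectra in
$(1,\kappa)$. Then there is a neighbourhood $\mathcal{U}$ of $(v^{*},0)$ in
$\mathbb{R}^{n}\times\mathbb{R}^{N}$ such that, for every sufficiently small $\eta\geq 0$,
some interior problem has costs $F_{i}$ with
$$
 F_{i}(v,y)=\left\{
 \begin{array}{ll}
 f_{i}(v)+0.5\langle H_{i}y,y\rangle+\eta\langle g_{i},y\rangle & \mbox{if } (v,y)\in\mathcal{U}, \\
 f_{i}(v)+0.5h\|y\|^{2} & \mbox{if } \|v-v^{*}\|>\lambda.
 \end{array}\right.
$$
\end{lemma}
{\bf Proof.} Let $\theta_{0}:\mathbb{R}\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$
and to $1$ on $[1,\infty)$. For $u=(v-v^{*},y)$ and $t\in(0,1)$ put
$\theta(u)=\theta_{0}(t\ln(\lambda/\|u\|))$ and $\theta(0)=1$. Then $\theta=1$ near zero,
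$\theta=0$ for $\|u\|\geq\lambda$, and
$$
 \|\theta'(u)\|=O(t/\|u\|), \qquad \|\theta''(u)\|=O(t/\|u\|^{2}).
$$
Define
$$
 F_{i}(v,y)=f_{i}(v)+0.5h\|y\|^{2}
 +\theta(u)\left[0.5\langle(H_{i}-hI)y,y\rangle+\eta\langle g_{i},y\rangle\right].
$$
For $\eta=0$ the Hessian differs by $O(t)$, uniformly in $u$, from the block diagonal
matrix with blocks $f''_{i}(v)$ and $(1-\theta)hI+\theta H_{i}$. So the problem is interior
for a small $t$, which we now fix. The term containing $\eta$ is smooth and has compact
support, so the problem remains interior for small $\eta$. \QED

Suppose that (\ref{eq:5.1}) is exact on $\mathcal{F}_{\kappa}$. Each problem then has a
unique $T$-periodic trajectory $\{\bar x^{k}\}$. Call a pair $(k,i)$ {\em essential} for the
problem if $\gamma^{k}_{i}>0$ and $\bar x^{k}_{i}=v^{*}$. Among all the interior problems,
choose one with the fewest essential pairs per period. We call it the {\em base problem}
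and denote its set of essential pairs by $\mathcal{S}$. Choose $\lambda>0$ smaller than all
the nonzero distances $\|\bar x^{k}_{i}-v^{*}\|$ in the base problem.

For $g\in\mathbb{R}^{m}$ with mean $\bar g$, consider the scalar system
\begin{equation} \label{eq:5.2}
 (1+h\gamma^{k}_{i})y^{k}_{i}=(W_{k}y^{k-1})_{i}-\left\{
 \begin{array}{ll}
 \gamma^{k}_{i}g_{i} & \mbox{if } (k,i)\in\mathcal{S}, \\
 0 & \mbox{otherwise.}
 \end{array}\right.
\end{equation}
For $g=0$ this is process (\ref{eq:5.1}) for the costs $0.5hy^{2}$, whose period mapping is
linear and has a unique fixed point. Hence (\ref{eq:5.2}) has a unique $T$-periodic solution
$y^{k}(g)$ for every $g$, and this solution is linear in $g$.

\begin{lemma} \label{lm:5.2}
(a) $y^{k}_{i}(g)=-\bar g/h$ for all $(k,i)\in\mathcal{S}$ and for $(k,i)=(0,m)$.

(b) Every agent occurs in some pair of $\mathcal{S}$.

(c) For every $k$ there are at most $r+1$ agents $i$ with $(k,i)\in\mathcal{S}$.
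\end{lemma}
{\bf Proof.} Extend the base problem by Lemma \ref{lm:5.1} with $N=1$, $H_{i}=h$, and a small
$\eta>0$. The point $(v^{*},-\eta\bar g/h)$ lies in $\mathcal{U}$ and minimizes
$\sum_{i}F_{i}$ locally, so it is the new solution.

Consider the points $(\bar x^{k}_{i},\eta y^{k}_{i}(g))$ with $\gamma^{k}_{i}>0$. Those with
$(k,i)\in\mathcal{S}$ lie in $\mathcal{U}$, and the others lie in the region
$\|v-v^{*}\|>\lambda$. At each of them the optimality condition of the proximal step splits
into the condition for the base problem and equation (\ref{eq:5.2}). Thus
$(\bar x^{k},\eta y^{k}(g))$ is the periodic trajectory of the new problem. Its essential
pairs belong to $\mathcal{S}$, so by minimality they are all of $\mathcal{S}$. This gives
(a) for the pairs in $\mathcal{S}$, and exactness gives it for $(0,m)$.

If agent $j$ did not occur in $\mathcal{S}$, we would have $y^{k}(e_{j})=0$ for all $k$.
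This contradicts (a) for $(0,m)$, so (b) holds.

Suppose that $r+2$ agents are essential in round $k$. On the $(m-1)$-dimensional space
$\{g \mid \bar g=0\}$, the corresponding $r+2$ entries of $y^{k}(g)$ vanish by (a). Only
$m-2$ entries remain, so $y^{k}(g)=0$ for some $g\neq 0$ with $\bar g=0$. For this $g$,
the equality $y^{l-1}=0$ implies $y^{l}=0$: the essential entries vanish by (a) and the
others by (\ref{eq:5.2}). So $y^{l}=0$ for all $l\geq k$. Now (\ref{eq:5.2}) gives $g_{i}=0$
for every agent that occurs in $\mathcal{S}$. By (b) we get $g=0$, a contradiction. \QED

\begin{theorem} \label{thm:5.1}
Let $\kappa>1$ and $\ell=\lfloor m/(2r+2)\rfloor\geq 1$. If a periodic process
(\ref{eq:5.1}) is exact on $\mathcal{F}_{\kappa}$ and has rate $q$, then
$$
 q\geq\rho(\kappa)^{2/\ell}.
$$
\end{theorem}
{\bf Proof.} Since $(\kappa+1)^{2}/(4\kappa)<(\kappa+1)/2$, we can fix $a>1$ and $c>0$ with
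$$
 a+4c<\kappa, \qquad 1+2c/a\geq(\kappa+1)^{2}/(4\kappa).
$$
Let $K$ be a multiple of $T$ and $N=\lceil K/\ell\rceil$. Divide the rounds into consecutive
blocks of length $\ell$. By Lemma \ref{lm:5.2}(c), at most $m/2$ agents have an essential
pair in block $j$. Choose a set $M_{j}$ of $\lceil m/2\rceil$ agents that have none. For
$y=(y(1),\dots,y(N))\in\mathbb{R}^{N}$, with the convention $y(0)=1$, put
$$
 \psi_{i}(y)=\frac{a}{2}\|y\|^{2}+\frac{c}{2}\sum_{j\leq N:\ i\in M_{j}}\big(y(j)-y(j-1)\big)^{2}.
$$
The Hessian $H_{i}$ of $\psi_{i}$ has its spectrum in $[a,a+4c]\subset(1,\kappa)$.

In the mean of the $\psi_{i}$, every difference has the weight $c'/2$, where
$c'=c\lceil m/2\rceil/m\geq c/2$. The minimizer $y^{*}$ of this mean solves
$$
 (a+2c')y(j)=c'\big(y(j-1)+y(j+1)\big), \qquad y(0)=1, \quad y(N+1)=y(N).
$$
Therefore
$$
 y^{*}(j)=\frac{\rho_{1}^{\,j}+\rho_{1}^{2N+1-j}}{1+\rho_{1}^{2N+1}}, \qquad
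 \rho_{1}=\rho\Big(1+\frac{4c'}{a}\Big)\geq\rho\Big(\frac{(\kappa+1)^{2}}{4\kappa}\Big)=\rho(\kappa)^{2}.
$$
In particular, $y^{*}(N)\geq\rho_{1}^{N}$, and $\|y^{*}\|$ is bounded independently of $K$.

Consider the affine system
\begin{equation} \label{eq:5.3}
 \begin{array}{rcll}
 y^{k}_{i}+\gamma^{k}_{i}\psi'_{i}(y^{k}_{i}) &=& (W_{k}y^{k-1})_{i} & \mbox{if } (k,i)\in\mathcal{S}, \\
 (1+h\gamma^{k}_{i})y^{k}_{i} &=& (W_{k}y^{k-1})_{i} & \mbox{otherwise.}
 \end{array}
\end{equation}
We establish three facts about it.

First, the difference $z^{k}$ of any two solutions satisfies
$\|z^{K}\|\leq Cq^{K}\|z^{0}\|$. To see this, extend the base problem by Lemma \ref{lm:5.1}
with the matrices $H_{i}$ and $\eta=0$. Its periodic trajectory is $(\bar x^{k},0)$. For
small $t>0$, the points $(\bar x^{k},tz^{k})$, $0\leq k\leq K$, also form a trajectory,
because the optimality conditions split as in Lemma \ref{lm:5.2}. It remains to apply
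(\ref{eq:4.2}).

Second, (\ref{eq:5.3}) has a $T$-periodic solution $\bar y^{k}$ with $\bar y^{0}_{m}=y^{*}$
and $\|\bar y^{0}\|\leq C_{1}$, where $C_{1}$ does not depend on $K$. Indeed, put
$g_{i}=\psi'_{i}(y^{*})-hy^{*}$, so that $\bar g=-hy^{*}$, and let $\bar y^{k}=y^{k}(g)$
coordinate by coordinate. By Lemma \ref{lm:5.2}(a), $\bar y^{k}_{i}=y^{*}$ for the pairs in
$\mathcal{S}$ and for $(0,m)$. Hence (\ref{eq:5.2}) coincides with (\ref{eq:5.3}) along this
sequence. The bound holds since the norms $\|g_{i}\|$ are bounded and the scalar linear
mapping $g\mapsto y^{0}(g)$ is fixed.

Third, the solution of (\ref{eq:5.3}) with $y^{0}=0$ has $y^{K}_{m}(N)=0$. More precisely,
throughout block $j$ the coordinates $j,\dots,N$ of all its entries vanish. This property is
preserved by linear combinations of the entries. An agent with an essential pair in block
$j$ is not in $M_{j}$. So its $\psi_{i}$ is a function of the coordinates below $j$ plus a
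quadratic form in the remaining ones, and its proximal step preserves the property too.

Together these facts give
$$
 \rho_{1}^{\lceil K/\ell\rceil}\leq y^{*}(N)\leq\|y^{K}-\bar y^{K}\|\leq CC_{1}q^{K}.
$$
Letting $K\to\infty$, we obtain $q\geq\rho_{1}^{1/\ell}\geq\rho(\kappa)^{2/\ell}$. \QED

For $r=0$ we have $\ell\geq m/3$. Combining Theorems \ref{thm:4.2}(i) and \ref{thm:5.1}
gives the main result.

\begin{corollary} \label{cor:5.1}
For a connected network of $m\geq 2$ agents and $\kappa>1$, let $q^{*}$ be the infimum of
the rates of the periodic schedules for (\ref{eq:1.2}) that are exact on
$\mathcal{F}_{\kappa}$. Then
$$
 \rho(\kappa)^{6/m}\leq q^{*}\leq\rho(\kappa)^{1/(53m)}.
$$
In particular, $1/\ln(1/q^{*})=\Theta(m\sqrt{\kappa})$ for $\kappa\geq 2$, with absolute constants.
\end{corollary}

The dependence on $r$ in Theorem \ref{thm:5.1} also has the right order within the family
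(\ref{eq:5.1}). With unrestricted matrices, $m-1$ entries can hold the vectors $w_{j}$ or
$z^{+}_{j}$ of (RM) while $r+1$ agents make their proximal steps. One period then takes
$\lceil(m-1)/(r+1)\rceil+1$ rounds.


\section{Application to problems with private constraints}\label{sc:6}

In (\ref{eq:1.2}) a moving agent returns to its set $X_{i}$ even when
$\varepsilon^{k}_{i}=0$. Let $\mathcal{F}^{c}_{\kappa}$ be the class of problems whose costs
are as in (A2) and whose sets $X_{i}$ are linear subspaces. The period mapping now acts on
$X_{1}\times\dots\times X_{m}$.

\begin{theorem} \label{thm:6.1}
For any connected network of $m\geq 2$ agents and any $\kappa>1$, no periodic schedule for
(\ref{eq:1.2}) is exact on $\mathcal{F}^{c}_{\kappa}$.
\end{theorem}
{\bf Proof.} Suppose that such a schedule exists. Let $W_{k}$ and $\gamma^{k}_{i}$ describe
it on unconstrained problems, as in (\ref{eq:5.1}) with $r=0$. Choose the base problem among
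the interior problems of $\mathcal{F}^{c}_{\kappa}$. If we give the extended problems the
sets $X_{i}\times\mathbb{R}$, the proof of Lemma \ref{lm:5.2} applies unchanged. In
particular, agent $1$ occurs in $\mathcal{S}$.

Now apply Lemma \ref{lm:5.1} with $N=1$, $H_{i}=h$, $g=e_{1}$, and a small $\eta>0$, but take
the sets $X_{1}\times\mathbb{R}$ and $X_{i}\times\{0\}$ for $i>1$. The new solution is
$(v^{*},0)$. Consider the scalar recursion
\begin{equation} \label{eq:6.1}
 (1+h\gamma^{k}_{1})y^{k}=(W_{k})_{11}y^{k-1}-\left\{
 \begin{array}{ll}
 \gamma^{k}_{1} & \mbox{if } (k,1)\in\mathcal{S}, \\
 0 & \mbox{otherwise.}
 \end{array}\right.
\end{equation}
Its homogeneous part describes the schedule for the costs $0.5hy^{2}$ and the sets
$\mathbb{R},\{0\},\dots,\{0\}$. That period mapping has a unique fixed point, so
(\ref{eq:6.1}) has a $T$-periodic solution. Appending $\eta y^{k}$ to $\bar x^{k}_{1}$ and
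zero to the other $\bar x^{k}_{i}$ gives the periodic trajectory of the new problem.

By minimality, $y^{k}=0$ whenever $(k,1)\in\mathcal{S}$. After such a round, $y$ stays zero
until the next round $l$ with $(l,1)\in\mathcal{S}$. There (\ref{eq:6.1}) reads
$0=-\gamma^{l}_{1}$, which is impossible. \QED

The obstacle is the projection in every round. Suppose instead that the indicator of $X_{i}$
is added to $f_{i}$ and is used only in the proximal steps of (SM). Then Theorem
\ref{thm:4.1}(ii) holds with the same proof, provided that
$0\in\sum_{i}[\partial f_{i}(v^{*})+N_{X_{i}}(v^{*})]$ for some $v^{*}\in\tilde X$, where
$N_{X_{i}}$ is the normal cone.


\section{Conclusions}\label{sc:7}

With short steps, no choice of penalty parameters takes iteration (\ref{eq:1.2}) beyond the
order $1/k$. With longer steps and resting agents, the same local rule solves unconstrained
problems exactly under a periodic schedule. For smooth strongly convex costs with
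$\kappa\geq 2$, the best such schedule needs $\Theta(m\sqrt{\kappa})$ rounds per digit on
every connected network. Additional links therefore cannot improve this order.

Several cases are not settled here. Theorems \ref{thm:5.1} and \ref{thm:6.1} concern
periodic processes with proximal steps, and they say nothing about non-periodic schedules or
explicit gradient steps. Theorems \ref{thm:3.1} and \ref{thm:4.1} leave open the step-size
bounds $1<\omega\leq 2$ for $m\geq 3$. We do not know whether resting can be avoided for
$m\geq 3$. Finally, the exact schedules do not cover inconsistent constraints, which the
method of \cite{Kon20} does handle.


\end{document}
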